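# Bets, Penalties, and Logical Operations among Conditional Events: an Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider conjunctions of two logically independent conditional events which reduce to the ordinary conjunction when both conditioning events are sure, and which satisfy the Fréchet-Hoeffding bounds. We prove that, however such a conjunction is defined, no real-valued scoring rule is strictly proper for the triple formed by its prevision and the two conditional probabilities. No continuity or measurability is assumed, and either bound alone is compatible with strictly proper scoring. Then, for the conjunction of $n$ logically independent conditional events studied by Gilio and Sanfilippo, and for positive distributions, we determine how many numbers must be announced in order to recover its prevision. With bets the minimum is $2^n-1$, so that their progressive definition is optimal. With strictly proper scoring rules, and announcements which are $C^2$ on some open set of distributions, the minimum is $3^n-2^n$. Under the same hypotheses we compute both numbers for every Boolean compound.

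## 1 Introduction

Conditional events have been studied at the border between logic and probability since the work of de Finetti [3]. In his approach a prevision can be measured in two ways: as the fair price of a bet, or as the announcement which minimizes an expected penalty ([4]). The second way leads to proper scoring rules ([24]). Its agreement with the first has been extended to conditional events and to conditional random quantities in [2,10].

There is no generally accepted conjunction of conditional events. In the three-valued tradition the conjunction is again a conditional event (see, e.g., [1,3,15]). It can then be scored like any other conditional event, but the standard definitions violate the Fréchet-Hoeffding bounds (see [14]). In the theory of McGee [20] and Kaufmann [18], developed under coherence by Gilio and Sanfilippo [11,12], the conjunction is a random quantity which has the previsions of the shorter conjunctions among its values. The bounds then hold, together with the other Boolean laws ([8,13]). However, the outcome of a bet now depends on the announcements, and the conjunction of $n$ conditional events requires $2^n-1$ of them.

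In this paper we show that no definition has the advantages of both approaches. If a conjunction of logically independent conditional events extends the ordinary one and satisfies both bounds, then no real-valued scoring rule is strictly proper for the assessment on the conjunction and its two conjuncts. We also determine the cost of measuring the compounds of [12] indirectly, through further announced numbers.

The closest results we know belong to the theory of property elicitation ([7,9,19,22]). Fissler and Hoga [6] showed that some pairs of risk measures are determined by expectation equations but admit no strictly proper scoring rule. Jia [17] proved that eliciting the $n$-th central moment through an identifiable report takes exactly $n$ numbers. These results concern given functionals. In our impossibility theorem the functional is unknown: it is prescribed only on one face of the simplex, and elsewhere it is subject only to two inequalities.

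In Section 2 we recall compound conditionals, bets, and scoring rules. In Section 3 we give the impossibility theorem and extend it to $n$ conditional events. In Section 4 we show by examples the role of each hypothesis. In Section 5 we compute the least number of announcements for every Boolean compound, both for bets and, under a local smoothness hypothesis, for penalties. Section 6 contains some conclusions. The proofs of the three theorems are in Appendix A.

## 2 Some Preliminaries

We use the same symbol for an event and its indicator. We write $AB$ for the conjunction of two events and $\bar A$ for the negation of $A$.

### 2.1 Conditional events and beliefs

The conditional event $E|H$ is true on $EH$, false on $\bar EH$, and void on $\bar H$. We denote these cases by $1,0,*$. Throughout the paper $E_1,\dots,E_n,H_1,\dots,H_n$ are logically independent. Thus the constituents generated by $E_1|H_1,\dots,E_n|H_n$ are the $3^n$ words $\omega\in\{1,0,*\}^n$.

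A *belief* is a probability distribution $p$ on the constituents with $p(H_i)>0$ for every $i$. It is *positive* if every constituent has positive probability. When $n=2$ we write $A|H$ and $B|K$, and we set $x=p(A|H)$, $y=p(B|K)$.

### 2.2 Conjunction and other compounds

For $\emptyset\ne S\subseteq\{1,\dots,n\}$, let $\mathcal C_S$ be the conjunction of the $E_i|H_i$, $i\in S$, as defined in [12]. Let $x_S$ be its prevision, and set $\mathcal C_\emptyset=x_\emptyset=1$. The value of $\mathcal C_S$ is $0$ if some conjunct is false. Otherwise it is $x_T$, where $T$ is the set of indices of the void conjuncts.

Let $h_S=p(\bigvee_{i\in S}H_i)$. For $T\subsetneq S$, let $a_{S,T}$ be the probability that the conditional events indexed by $T$ are void and those indexed by $S\setminus T$ are true. The bet on $\mathcal C_S$ is fair exactly when

$$x_S=\sum_{T\subsetneq S}u_{S,T}\,x_T,\qquad u_{S,T}=\frac{a_{S,T}}{h_S}.\tag{1}$$

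A Boolean function $\varphi:\{0,1\}^n\to\{0,1\}$ has a unique expansion $\varphi(t)=\sum_Sc_S\prod_{i\in S}t_i$. The corresponding *Boolean compound* is $\sum_Sc_S\,\mathcal C_S$, with prevision $f_\varphi=\sum_Sc_Sx_S$ (see [8,13]). For the disjunction this is the inclusion-exclusion formula.

### 2.3 Bets and penalties

A *report of size $k$* is a map $\Gamma$ from a convex set of beliefs to $\mathbb R^k$. It lists the numbers which a person with belief $p$ should announce.

**Definition 1.** A report $\Gamma$ of size $k$ is *determined by bets* if, for each value $r$ of $\Gamma$, there are $k$ random gains whose previsions under $p$ all vanish if and only if $\Gamma(p)=r$.

**Definition 2.** A *scoring rule* assigns a penalty $s(r,\omega)$ to each value $r$ of $\Gamma$ and each constituent $\omega$. It is *strictly proper* for $\Gamma$ if

$$\sum_\omega p(\omega)\,s(\Gamma(p),\omega)<\sum_\omega p(\omega)\,s(r,\omega)\quad\text{for all $p$ and all }r\ne\Gamma(p).$$

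Penalties are real numbers unless we explicitly allow $+\infty$, with the convention $0\cdot\infty=0$.

In the terminology of [9], these two definitions describe identifiability and elicitability.

**Remark 1.** We will use the following standard facts ([22,24]). Extend $\Gamma$ to unnormalized beliefs by $\Gamma(cp)=\Gamma(p)$, $c>0$. For a strictly proper rule set $\sigma(r)=-s(r,\cdot)$ and

$$G(p)=\sigma(\Gamma(p))\cdot p=\max_r\,\sigma(r)\cdot p .$$

Then $G$ is finite and convex, and $\sigma(\Gamma(p))$ is a subgradient of $G$ at $p$. Distinct announcements have distinct vectors $\sigma$. The level sets of $\Gamma$ are convex cones, because an announcement which is optimal for $p$ and for $p'$ is optimal for $p+p'$.

## 3 Proper Scoring Rules and Fréchet-Hoeffding Bounds

In [2] the possible values of the random quantities stay fixed while the announcement varies. This is not the case for a conjunction, and the quadratic rule fails.

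**Example 1.** Give probability $1/4$ to each of the constituents $11,10,00,{*1}$. Then $x=2/3$, $y=1/2$, and (1) gives $z=5/12$ for the prevision of the conjunction $\mathcal C$. Consider the penalty

$$H(A-x)^2+K(B-y)^2+(\mathcal C-z)^2 .$$

At the truthful announcement, the derivative of the expected penalty with respect to the announced $x$ is $\frac12(x-z)=\frac18$. Thus it pays to understate $x$.

One could try to change the penalty, the conjunction, or both. The next definition allows any conjunction with two basic properties.

**Definition 3.** A *conjunction rule* is a real function $z$ on the beliefs on $\{A|H,B|K\}$ such that:

- **(C)** $z(p)=p(AHBK)$ whenever $p(HK)=1$;
- **(FH)** $z'\le z(p)\le z''$ for every $p$, where $z'=\max\{x+y-1,0\}$ and $z''=\min\{x,y\}$.

By [11, Theorem 7], formula (1) gives a conjunction rule. Our main result is the following.

**Theorem 1.** *Let $A,H,B,K$ be logically independent, and let $z$ be any conjunction rule. Then no real-valued scoring rule is strictly proper for $(x,y,z)$. If $z$ is continuous, the same holds when the penalty $+\infty$ is allowed.*

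*Proof.* See Appendix A.

The idea is to cut the tetrahedron (FH) into surfaces on which $G$ has a given slope in the $z$ direction. Properness forces these surfaces to have, locally, the form $z=\alpha(x)+\beta(y)$. No surface of this form spans the tetrahedron. The main work is to show that the surfaces cannot avoid this obstruction by running into its faces.

**Remark 2.** Nothing is lost by assuming that $z$ is a function of $p$, since this holds for the unique minimizer of any expected penalty. Nor does it help to let $z$ and the penalty depend on further events: choose one possible case within each constituent, and consider only the beliefs concentrated on these cases.

The bounds in the next statement are those established for $\mathcal C_S$ in [12, Theorem 10].

**Corollary 1.** *Let $n\ge2$, and let $z_S$, $\emptyset\ne S\subseteq\{1,\dots,n\}$, be real functions of the belief. Assume that $z_{\{i\}}=p(E_i|H_i)$, that $z_{\{1,2\}}=p(E_1H_1E_2H_2)$ when all the $H_i$ have probability one, and that*

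$$\max\{z_S+z_{\{i\}}-1,0\}\le z_{S\cup\{i\}}\le\min\{z_S,z_{\{i\}}\}\qquad(i\notin S).$$

*Then no real-valued scoring rule is strictly proper for the family $(z_S)$.*

*Proof.* Consider the beliefs with $p(E_iH_i)=1$ for $i\ge3$. For such $i$ the bounds give $z_{S\cup\{i\}}=z_S$. Hence each $z_S$ is one of $1,z_{\{1\}},z_{\{2\}},z_{\{1,2\}}$, and Theorem 1 applies. ∎

## 4 The Role of the Hypotheses

In this section we show that the hypotheses of Theorem 1 cannot be omitted. We recall that the penalty $H(E-r)^2$ is strictly proper for $p(E|H)$ when $p(H)>0$, and that such penalties can be added.

**Only the lower bound.** Let $\nu$ be the probability of the quasi conjunction $(\bar H\vee A)(\bar K\vee B)\,|\,(H\vee K)$. It satisfies (C), and $1-\nu\le(1-x)+(1-y)$. The quadratic rule is strictly proper for $(x,y,\nu)$.

**Only the upper bound.** Let $z$ be the probability of de Finetti's conjunction $AHBK\,|\,(AHBK\vee\bar AH\vee\bar BK)$, with $z=1$ whenever $x=y=1$. This convention covers the case where the conditioning event has probability zero. Then (C) holds, $z\le\min\{x,y\}$, and the quadratic rule is strictly proper.

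**Both bounds, without (C).** The function $z=xy$ satisfies (FH), and it is enough to score $x$ and $y$.

**Infinite penalties, without continuity.** Let $z=p(AHBK)$ if $p(HK)=1$, and $z=xy$ otherwise. On $HK$ use the logarithmic penalty of the joint distribution determined by $(x,y,z)$. Outside $HK$ charge $+\infty$ if the announced $z$ differs from $xy$, and otherwise charge the logarithmic penalty of the non-void conjunct, if any. This rule is strictly proper.

**Announcing something else.** The function $\min\{\nu,x,y\}$ is a conjunction rule, and it can be computed from $(x,y,\nu)$. Thus Theorem 1 concerns the scoring of the assessment itself, and does not exclude recovering it from other announcements. We now examine this possibility for the compounds of Section 2.2.

## 5 Bets and Penalties for $n$ Conditional Events

In this section reports are defined on the positive beliefs. A report *reveals* $f_\varphi$ if $f_\varphi=\psi\circ\Gamma$ for some function $\psi$, on which nothing is assumed. We set

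$$\mathcal S_\varphi=\{S\ne\emptyset:\ S\subseteq R\text{ for some $R$ with }c_R\ne0\}.$$

**Theorem 2.** *For logically independent events, the least size of a report which is determined by bets and reveals $f_\varphi$ is $|\mathcal S_\varphi|$.*

*Proof.* See Appendix A.

**Theorem 3.** *For logically independent events, consider the reports which reveal $f_\varphi$, admit a strictly proper scoring rule, and are $C^2$ on some nonempty open set of beliefs. Their least size is*

$$\sum_{S\in\mathcal S_\varphi}\big(2^{|S|}-1\big).$$

*Proof.* See Appendix A.

**Remark 3.** Some condition on the report is needed in Theorem 3, since a whole belief can be coded by one real number. The stated condition holds for every semialgebraic report. No regularity of the penalty is assumed.

**Corollary 2.** *Under the hypotheses of Theorems 2 and 3, the conjunction and the disjunction of $n$ conditional events each require $2^n-1$ numbers with bets and $3^n-2^n$ numbers with penalties. For a Boolean compound the two minima are equal if and only if the compound is a constant, some $E_i|H_i$, or its negation.*

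*Proof.* For conjunction and disjunction $c_{\{1,\dots,n\}}\ne0$, so that $\mathcal S_\varphi$ contains every nonempty set. In general the minima are equal exactly when $\mathcal S_\varphi$ contains only singletons, that is, when $\varphi$ is affine. An affine function from $\{0,1\}^n$ to $\{0,1\}$ is a constant, $t_i$, or $1-t_i$. ∎

## 6 Conclusions

We proved that, for logically independent conditional events and real penalties, three requirements are incompatible: agreement with the ordinary conjunction, the Fréchet-Hoeffding bounds, and strictly proper scoring of the conjunction with its conjuncts. The three-valued conjunctions give up the second requirement, and the conjunction of [12] gives up the third.

For the latter conjunction, the $2^n-1$ previsions in its definition are as few as any betting scheme allows, while penalties with locally smooth reports require $3^n-2^n$ numbers. We leave open whether continuity of the report suffices in Theorem 3, and how the two minima change under logical dependencies.

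## A Appendix

The following lemma is an elementary instance of the results on segments in convex surfaces (cf. [5]).

**Lemma 1.** *Let $g(u,\lambda)$ be convex on an open convex subset of $\mathbb R^2$. The numbers $\tau$ such that some $g(u,\cdot)$ is affine with slope $\tau$ on a nondegenerate interval form a Lebesgue null set. In particular, if every $g(u,\cdot)$ is affine, then its slope does not depend on $u$.*

*Proof.* By countability, it suffices to fix a compact rectangle $I\times J$ in the domain and to consider those $u\in I$ for which $g(u,\cdot)$ is affine on $J$. A subgradient $(b_u,\tau_u)$ at the midpoint of $\{u\}\times J$ is a subgradient on the whole segment. Monotonicity of subgradients gives

$$|J|\,|\tau_u-\tau_{u'}|\le(b_u-b_{u'})(u-u').$$

The function $b_u$ is bounded and nondecreasing. If we divide $I$ into $j$ equal parts, the oscillations of $\tau_u$ on these parts therefore have sum $O(1/j)$. This proves the first assertion. In the second assertion the slope is continuous in $u$ and has null range, so it is constant. ∎

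### Proof of Theorem 1

Assume that a strictly proper rule for $\Gamma=(x,y,z)$ exists, and let $\sigma,G$ be as in Remark 1. We give mass zero to the constituent $**$ and work on the cone

$$\mathcal P=\{p\in[0,\infty)^8:\ p(H)>0,\ p(K)>0\}.$$

Let $e_\omega$ be the unit vectors. For $m=(x,y)$ and $z'(m)\le t\le z''(m)$, set

$$p_{m,t}=te_{11}+(x-t)e_{10}+(y-t)e_{01}+(1-x-y+t)e_{00},$$

$$\kappa=e_{11}-e_{10}-e_{01}+e_{00}.$$

By (C), $\Gamma(p_{m,t})=(m,t)$. By (FH), these are all the values of $\Gamma$. Notice that $p_{m,t+\lambda}=p_{m,t}+\lambda\kappa$.

**Step 1. The function $z$ is continuous.** If infinite penalties are allowed, this is assumed. If the penalties are real, $G$ is lower semicontinuous as a supremum of linear functions. It is also upper semicontinuous, because a finite convex function is upper semicontinuous on a locally polyhedral set ([23, Theorem 10.2]).

Let $p_j\to p$ in $\mathcal P$, and suppose that $\Gamma(p_j)=r_j\to r$ along a subsequence. The announcement $r_j$ is optimal for both $p_j$ and $p_{r_j}$, so that $G(p_j+p_{r_j})=G(p_j)+G(p_{r_j})$. In the limit $G(p+p_r)=G(p)+G(p_r)$. Hence $\Gamma(p+p_r)$ is optimal for both $p$ and $p_r$, and $\Gamma(p)=r$. As the range of $\Gamma$ is compact, continuity follows.

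**Step 2. High, low, and regular points.** From now on $m$ lies in the open square $(0,1)^2$. We regard $X=H(A-x)$ and $Y=K(B-y)$ as vectors in $\mathbb R^8$, and we set

$$\mathcal V_m=\{q\in\mathbb R^8:X\cdot q=Y\cdot q=0\},\qquad\Pi_m=\mathcal V_m\cap(0,\infty)^8 .$$

Adding to $p\in\Pi_m$ a small multiple of $e=e_{1*}-e_{0*}$ changes $x$ and not $y$. Adding a small multiple of $e'=e_{*1}-e_{*0}$ changes $y$ and not $x$.

On $\mathcal V_m\cap\mathcal P$ the function $z$ is continuous and has convex level sets. Hence it is monotone on segments, and the preimage of each interval is a convex cone. By continuity at the points $p_{m,t}$, the interval $z(\Pi_m)$ contains $(z',z'')$.

For $t\in z(\Pi_m)$ the vector $\sigma(m,t)$ is finite, and we set $w_m(t)=\sigma(m,t)\cdot\kappa$. This function is strictly increasing: for $t<t'$, the form $\sigma(m,t')-\sigma(m,t)$ is negative at $p_{m,t}$ and positive at $p_{m,t'}$. Write $w(p)=w_m(z(p))$. For $\lambda>0$,

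$$w(p)\le\frac{G(p+\lambda\kappa)-G(p)}{\lambda}\le w(p+\lambda\kappa).\tag{2}$$

In particular $z$ is nondecreasing in the direction $\kappa$.

For $\tau\in\mathbb R$, let $\zeta_\tau(m)$ be the supremum of the $t\in(z',z'')$ with $w_m(t)\le\tau$, or $z'$ if there are none. For $t\in z(\Pi_m)$,

$$t<\zeta_\tau(m)\ \Rightarrow\ w_m(t)<\tau,\qquad t>\zeta_\tau(m)\ \Rightarrow\ w_m(t)>\tau.\tag{3}$$

We call $m$ *$\tau$-high* if $w\le\tau$ on $\Pi_m$, *$\tau$-low* if $w\ge\tau$ on $\Pi_m$, and *$\tau$-regular* otherwise. By (3), $\zeta_\tau=z''$ at high points and $\zeta_\tau=z'$ at low points. Thus no point is both high and low, and every point with $z'<\zeta_\tau<z''$ is regular. Let $N_\tau$ be the set of positive $p$ such that $w-\tau$ takes both signs on the positive part of the line $p+\mathbb R\kappa$.

The quotient in (2) is continuous on the positive vectors, and also on the relative interior of the tetrahedron of the $p_{m,t}$. Therefore a strict inequality between $w$ and $\tau$ persists under small perturbations, after a small shift along $\kappa$. It follows that:

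- $\zeta_\tau(m)$ is continuous in $(m,\tau)$;
- the high points and the low points form closed subsets of the open square;
- the condition $p\in N_\tau$ is open in $(p,\tau)$.

We also set $\zeta_{-\infty}=z'$ and $\zeta_{+\infty}=z''$. These are monotone limits of $\zeta_\tau$, and by Dini's theorem they are locally uniform.

**Step 3. A linear form at each regular point.** Let $m$ be $\tau$-regular and $\zeta=\zeta_\tau(m)$. By (3) and continuity there is $p^0\in\Pi_m$ with $z(p^0)=\zeta$. Then $p^\eta=p_{m,\zeta}+\eta p^0$ also has $z=\zeta$, for every $\eta>0$.

Fix a small $\varepsilon>0$. If $\zeta<z''$, then $w(p^\eta+\varepsilon\kappa)>\tau$ for small $\eta$. If $\zeta=z''$, regularity and (3) give $w(p^\eta)=w_m(\zeta)>\tau$. The same reasoning applies on the lower side. Thus, for small $\eta$,

$$w-\tau\ \text{ takes both signs at positive points of }\ p^\eta+[-\varepsilon,\varepsilon]\kappa.\tag{4}$$

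In particular $N_\tau\cap\Pi_m$ is a nonempty open subset of $\mathcal V_m$.

On the positive vectors define the convex function

$$G_\tau(p)=\inf\{G(p+\lambda\kappa)-\tau\lambda:\ p+\lambda\kappa\text{ positive}\}.$$

We claim that on $N_\tau\cap\Pi_m$ it coincides with a linear form $L_{\tau,m}$ on $\mathcal V_m$. For $p$ in this set, $z$ takes the value $\zeta$ on the line $p+\mathbb R\kappa$. If $w_m(\zeta)=\tau$, then $G_\tau(p)=\sigma(m,\zeta)\cdot p$, as claimed.

Suppose that $w_m(\zeta)<\tau$. For $t>\zeta$, let $\sigma_t$ be the convex combination of $\sigma(m,\zeta)$ and $\sigma(m,t)$ with $\sigma_t\cdot\kappa=\tau$. Then $\sigma_t\cdot p\le G_\tau(p)$. Let $p^*=p+\lambda^*\kappa$ be the last point of the line with $z=\zeta$. The form $\sigma(m,\zeta)$ equals $G$ at $p^*$. As $t\downarrow\zeta$, the form $\sigma(m,t)$ equals $G$ at points of the line which tend to $p^*$, and its slope along the line stays bounded. Hence

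$$\sigma_t\cdot p\ \longrightarrow\ G(p^*)-\tau\lambda^*\ \ge\ G_\tau(p).$$

So $G_\tau$ is a pointwise limit of linear forms on an open subset of $\mathcal V_m$, which proves the claim. The case $w_m(\zeta)>\tau$ is symmetric.

For $p\in N_\tau$, the right derivative of $G_\tau(p)$ with respect to $\tau$ is $-\lambda^+(p)$, where $\lambda^+(p)$ is the largest minimizer. Hence $L_{\tau,m}$ has a right derivative $V_m$ with respect to $\tau$. It is a linear form on $\mathcal V_m$, equal to $-\lambda^+$ on $N_\tau\cap\Pi_m$. From this and from (4),

$$V_m(\kappa)=1,\qquad V_m(p_{m,\zeta})=0.\tag{5}$$

Moreover, for every $p\in\Pi_m$,

$$V_m(p)>0\ \Rightarrow\ w(p)>\tau,\qquad V_m(p)<0\ \Rightarrow\ w(p)\le\tau.\tag{6}$$

On $N_\tau$ this follows from the definition of $\lambda^+$. In general, take $\hat p\in N_\tau\cap\Pi_m$ with $V_m(\hat p)=0$. If $w(p)\le\tau$, then for small $\varepsilon,\eta>0$ the point $\hat p-\varepsilon\kappa+\eta p$ lies in $N_\tau$ and in the convex cone $\{w\le\tau\}$ of $\Pi_m$. Thus $-\varepsilon+\eta V_m(p)\le0$, and $\varepsilon\to0$ gives $V_m(p)\le0$. The other implication follows in the same way from $\hat p+\varepsilon\kappa+\eta p$.

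**Step 4. Separability.** By (5), after adding multiples of $X$ and $Y$, we can represent $V_m$ by a unique vector $v\in\mathbb R^8$ with $v(ab)=ab-\zeta$ for $a,b\in\{0,1\}$. We write its other entries as

$$v(a*)=da-\alpha,\qquad v(*b)=d'b-\beta .$$

The vectors $\kappa_{ab}=e_{a*}+e_{*b}-e_{ab}$ belong to every $\mathcal V_m$. With $\nu_{ab}=V_m(\kappa_{ab})$, we have

$$d=\nu_{10}-\nu_{00},\qquad d'=\nu_{01}-\nu_{00},\qquad\zeta_\tau=\alpha+\beta+\nu_{00}.\tag{7}$$

Let $q$ be one of the $\kappa_{ab}$, or the vector $xe_{1*}+(1-x)e_{0*}$. Then $q\in\mathcal V_{m'}$ for every $m'$ on the vertical line through $m$. Take $p\in N_\tau\cap\Pi_m$. For all $\tau'$ near $\tau$, and on a fixed neighborhood of the origin, the convex function $G_{\tau'}(p+ue'+\lambda q)$ is affine in $\lambda$. Its slope is $L_{\tau',m'}(q)$, where $m'$ moves vertically with $u$. By Lemma 1 this slope is constant. Differentiating in $\tau'$, we find that $V_m(q)$ is locally constant along vertical lines. The same argument applies to horizontal lines, with $e$ and $ye_{*1}+(1-y)e_{*0}$.

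Therefore, on each connected component $D$ of the set of $\tau$-regular points:

- the $\nu_{ab}$, $d$, and $d'$ are constant;
- $\alpha$ is constant on vertical segments, and $\beta$ is constant on horizontal segments.

By (7), $\alpha$ and $\beta$ are continuous. Moreover, on every rectangle of regular points $\zeta_\tau$ is *separable*, that is, the sum of a function of $x$ and a function of $y$.

**Step 5. Exits.** Call $\tau$ *flat at $m$* if $w=\tau$ on a nonempty open subset of $\Pi_m$. The numbers which are flat at some point of a given vertical line form a null set. Indeed, let $p$ run through a countable dense set of positive vectors with the given value of $x$. Every open set just described meets one of the planes $p+\mathbb Re'+\mathbb R\kappa$ in a segment parallel to $\kappa$, and Lemma 1 applies. The same holds for horizontal lines.

Suppose that a vertical or horizontal segment in $D$ ends at a non-regular point $m_0$ of the open square, at which $\tau$ is not flat. We call $m_0$ an *exit*. By Step 4 and the continuity of $\zeta_\tau$, the vector $v$ has a limit along the segment, still denoted by $v$. We claim that

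$$v\cdot p\le0\ \text{ on $\Pi_{m_0}$ at a high exit},\qquad v\cdot p\ge0\ \text{ on $\Pi_{m_0}$ at a low exit}.\tag{8}$$

Let the exit be high and suppose that $v\cdot p>0$. Approximate $p$ by points of $\Pi_m$, with $m$ on the segment. By (6) and (2) we obtain in the limit $G(p+\lambda\kappa)-G(p)\ge\tau\lambda$ for small $\lambda>0$. Then $w(p+\lambda\kappa)\ge\tau$, with equality because $m_0$ is high. This holds for an open set of $p$, so $\tau$ is flat at $m_0$, a contradiction. For a low exit use $p-\lambda\kappa$.

Since $v\cdot p_{m_0,\zeta}=0$, the sign in (8) also holds for every $q\in\mathcal V_{m_0}$ such that $p_{m_0,\zeta}+\varepsilon q\ge0$ for small $\varepsilon>0$. At a high exit $p_{m_0,\zeta}$ is positive on $00$ and $11$. At a low exit it is positive on $10$ and $01$. Thus, if $D$ has both a high exit and a low exit,

$$\nu_{00}\le0,\qquad\nu_{11}\le0,\qquad\nu_{10}\ge0,\qquad\nu_{01}\ge0.\tag{9}$$

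Assume (9), and consider an exit off the two diagonals of the square. Then $p_{m_0,\zeta}$ is positive on exactly three constituents. The vector $\tilde v$ in the table below agrees with $v$ on $\mathcal V_{m_0}$ and vanishes on these three constituents. On them $X$ and $Y$ are linearly independent. Hence each $e_{a*}$ or $e_{*b}$ can be brought into $\mathcal V_{m_0}$ by adding a vector supported on them. It follows that $\tilde v(a*)$ and $\tilde v(*b)$ have the sign in (8).

For the constituent $ab$ listed in the table, $\tilde v(a*)+\tilde v(*b)=\nu_{ab}$, which has the opposite weak sign by (9). So both terms vanish, and this gives the last two columns.

| exit | $\tilde v$ | $ab$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| high, $x>y$ | $v-Y$ | $10$ | $d$ | $y$ |
| high, $x<y$ | $v-X$ | $01$ | $x$ | $d'$ |
| low, $x+y<1$ | $v$ | $00$ | $0$ | $0$ |
| low, $x+y>1$ | $v-X-Y$ | $11$ | $x+d-1$ | $y+d'-1$ |

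**Step 6. There cannot be a $\tau_1$-high point and a $\tau_2$-low point with $\tau_1<\tau_2$.** Suppose otherwise. Consider the horizontal and vertical lines which have a rational coordinate or pass through one of the two points. Choose $\tau\in(\tau_1,\tau_2)$ which is not flat anywhere on these countably many lines. The two points are respectively $\tau$-high and $\tau$-low.

Join them along the chosen lines. Some subarc has regular interior, one high endpoint, and one low endpoint. Let $D$ be the component which contains its interior. Then (9) holds, and the table applies to all exits of $D$ off the diagonals.

The diagonals divide the square into four open triangles. We claim that the following functions are locally constant on $D$:

$$\begin{array}{ll}\alpha\ \text{ in the lower triangle},&\alpha-x\ \text{ in the upper triangle},\\ \beta\ \text{ in the left triangle},&\beta-y\ \text{ in the right triangle}.\end{array}\tag{10}$$

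In the lower triangle, $y<\min\{x,1-x\}$, every exit has $\alpha\in\{0,d\}$. Let $I\times\{y\}$ be a compact segment of $D$ in this triangle on which $\alpha\notin\{0,d\}$. For rational $x_1\in I$, the segment $\{x_1\}\times(0,y]$ lies in $D$, because $\alpha$ would keep its value up to a first exit. For rational $y_1<y$ and rational $x_1,x_2\in I$, the segment from $(x_1,y_1)$ to $(x_2,y_1)$ also lies in $D$. Indeed, at a first exit $\alpha$ would be a limit of its values at rational abscissae, and these belong to the compact set $\alpha(I\times\{y\})$. Hence

$$\alpha(x_1,y)-\alpha(x_2,y)=\zeta_\tau(x_1,y_1)-\zeta_\tau(x_2,y_1).$$

The right side tends to $0$ with $y_1$, because $0\le\zeta_\tau\le y_1$. So, in this part of $D$, the continuous function $\alpha$ is locally constant wherever $\alpha\notin\{0,d\}$. It therefore takes countably many values, and is locally constant throughout. The other three cases are proved in the same way, using the table and the boundary values $\zeta_\tau=x,\,0,\,y$ on the sides $y=1$, $x=0$, $x=1$, respectively.

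By continuity along the subarc, $D$ contains points with $z'<\zeta_\tau<z''$. Choose one off the diagonals. If it lies in the lower or the upper triangle, consider the horizontal chord of that triangle through it. By (7) and (10), the differences $\zeta_\tau-z'$ and $z''-\zeta_\tau$ remain constant along the chord as long as it stays in $D$. As they are positive, the whole closed chord consists of regular points.

Thus $D$ contains a thin rectangle around the chord, which reaches into both the left and the right triangle. On this rectangle $\beta$ depends only on $y$. By (10), both $\beta$ and $\beta-y$ are constant near the height of the chord, which is impossible. If the chosen point lies in the left or the right triangle, a vertical chord gives the same contradiction for $\alpha$ and $\alpha-x$.

**Step 7. Conclusion.** Let $\tau_0\in[-\infty,+\infty]$ be the infimum of the $\tau$ for which a $\tau$-high point exists. There are no high points for $\tau<\tau_0$. By Step 6 there are no low points for $\tau>\tau_0$.

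Suppose that $\zeta_{\tau_0}(m)<z''(m)$. For $\tau>\tau_0$ close to $\tau_0$, a fixed rectangle around $m$ contains no high points, and hence is regular. By Step 4, and by letting $\tau\downarrow\tau_0$, the function $\zeta_{\tau_0}$ is separable on it. If $\zeta_{\tau_0}(m)>z'(m)$, we reach the same conclusion by letting $\tau\uparrow\tau_0$.

Since $z'<z''$, the function $\zeta_{\tau_0}$ is separable near every point. By subdividing rectangles, it is separable on the open square. But (FH) gives

$$\zeta_{\tau_0}(\tfrac15,\tfrac15)+\zeta_{\tau_0}(\tfrac45,\tfrac45)\ge\tfrac35,\qquad\zeta_{\tau_0}(\tfrac15,\tfrac45)+\zeta_{\tau_0}(\tfrac45,\tfrac15)\le\tfrac25,$$

while for a separable function the two sums are equal. ∎

### Proof of Theorem 2

We write $f=f_\varphi$ and $\mathcal S=\mathcal S_\varphi$. The report $(x_S)_{S\in\mathcal S}$ reveals $f$. By (1) and induction on $|S|$, it is determined by the gains $\mathcal C_S-x_S$. This gives the upper bound.

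For the lower bound we work on the cone of positive unnormalized beliefs. The products which contain, for each $i$, one of the factors $1,E_iH_i,\bar H_i$ form a basis of the functions on the constituents. Hence the $a_{S,T}$, the $h_S$, and the total mass are linear coordinates. In particular the $u_{S,T}$ and the $h_S$ are independent variables.

By (1), $f$ is a polynomial in the $u_{S,T}$. Define recursively

$$\pi_S=c_S+\sum_{R\supsetneq S}\pi_R\,u_{R,S}.$$

For $S\in\mathcal S$ this polynomial is not zero, as its constant and linear terms show. With $y_S=\pi_S/h_S$, the chain rule gives, in the linear coordinates,

$$\frac{\partial f}{\partial a_{S,T}}=y_Sx_T,\qquad\frac{\partial f}{\partial h_S}=-y_Sx_S.\tag{11}$$

Take a point $p$ at which $\pi_S\ne0$ for all $S\in\mathcal S$. In the variables $(u,h)$, the matrix $(\partial x_S/\partial u_{T,\emptyset})_{S,T\in\mathcal S}$ is triangular with unit diagonal. The $x_S$ do not depend on $h$, and $(\partial y_S/\partial h_T)_{S,T\in\mathcal S}$ is diagonal and invertible. So the $2|\mathcal S|$ functions $x_S,y_S$ have independent differentials at $p$. The same then holds for the functions $y_S$ and $-y_Sx_S$, which by (11) are components of the gradient of $f$. Thus the Hessian of $f$ at $p$ has rank at least $2|\mathcal S|$.

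If a report of size $k$ is determined by bets and reveals $f$, then $f$ is constant near $p$ on a linear subspace of codimension at most $k$ through $p$. The Hessian vanishes as a bilinear form on this subspace, so its rank is at most $2k$. Hence $k\ge|\mathcal S|$. (For a similar use of the Hessian rank, see [21].) ∎

### Proof of Theorem 3

The conditional probabilities $u_{S,T}$, with $S\in\mathcal S$ and $T\subsetneq S$, reveal $f$, and the quadratic rule is strictly proper for them. This gives the upper bound.

For the lower bound, let $\Gamma$ be a report as in the statement. Let $W$ be the space of the directions which change only the coordinates $a_{S,T}$ with $S\in\mathcal S$. Its dimension is the number in the statement. It is therefore enough to show that $L(p)=W\cap\ker D\Gamma(p)$ is zero at some point.

The symmetry in Step 2 below is a version for nonsmooth penalties of the one in Osband's principle ([7,22]). Step 3 is modeled on the argument for cylinder theorems in differential geometry (cf. [16]).

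**Step 1. A field of lines.** Let $\Lambda$ be a linear map with kernel $W$. Choose an open set $U$ on which $(\Gamma,\Lambda)$ is $C^2$ and has constant rank. Shrinking $U$, in suitable linear coordinates its level sets are graphs $p''=\phi(p',c)$ over a ball, where $\phi$ and $c=c(p)$ are $C^2$. By Remark 1 these graphs are locally convex sets, so $\phi$ is affine in $p'$. Its slopes are difference quotients of $\phi$, and hence are $C^2$ in $c$. Thus the tangent space $L(p)$ is a $C^2$ function of $p$.

Let $q(p)$ be the orthogonal projection of an arbitrary fixed vector on $L(p)$, and let $M=Dq$. The matrix $M$ is $C^1$ and its image lies in $W$. For small $t$, the points $p$ and $p+tq(p)$ belong to the same level set.

**Step 2. With $\ell=3^n$, we have $M(\ker M^\ell)\subseteq L$ on a dense open subset of $U$.** Write $\sigma(p)$ for $\sigma(\Gamma(p))$, which equals $\nabla G$ almost everywhere. Locally, for a small fixed $t$, the Lipschitz function $[G(p+tq(p))-G(p)]/t$ has gradient $M^{\top}\sigma$ almost everywhere, because $\sigma(p+tq(p))=\sigma(p)$.

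The distributional Hessian of $G$ has the form $Q\mu$, where $\mu$ is a locally finite measure and $Q$ is symmetric and positive semidefinite. By the product rule, the derivative of $M^\top\sigma$ is $M^\top Q\mu+\sum_i\sigma_iD^2q_i$. The derivative of a gradient is symmetric, so that $M^\top Q=QM$ holds $\mu$-almost everywhere. At such points, if $QM^jb=0$ for a vector $b$ and some $j\ge2$, then

$$(M^{j-1}b)^\top Q\,M^{j-1}b=(M^{j-2}b)^\top Q\,M^jb=0,$$

and hence $QM^{j-1}b=0$. Therefore $QMb=0$ for every $b\in\ker M^\ell$.

The rank of $M^\ell$ is locally constant on a dense open set. There each vector of $\ker M^\ell$ extends locally to a $C^1$ field $b$ in this kernel. The field $v=Mb$ is $C^1$, and $Qv=0$ holds $\mu$-almost everywhere. Let $\sigma_\varepsilon=\sigma*\rho_\varepsilon$ be a mollification. Then

$$D\sigma_\varepsilon(p)\,v(p)=\int\rho_\varepsilon(p-\tilde p)\,Q(\tilde p)\,\big(v(p)-v(\tilde p)\big)\,d\mu(\tilde p)$$

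has local $L^1$ norm $O(\varepsilon)$. Integrate along the local flow $\Phi_t$ of $v$, whose Jacobian is bounded away from zero, and let $\varepsilon\to0$. We obtain $\sigma\circ\Phi_t=\sigma$ almost everywhere. By Remark 1 and continuity, $\Gamma\circ\Phi_t=\Gamma$. Thus $D\Gamma\,v=0$, and since $v\in W$, we get $v\in L$.

**Step 3. Passing to derivatives.** Let $\mathcal A$ be the algebra generated by the linear coordinates and the functions $1/h_S$. It contains $f$ and is closed under partial differentiation. Its members are polynomials on every line parallel to $W$. We claim that, if $g\in\mathcal A$ and $Dg$ vanishes on $L$ throughout $U$, then the same holds for each partial derivative of $g$.

Indeed, $g(p+tq(p))=g(p)$ for small $t$. Differentiating in $p$ gives

$$\xi(t)(I+tM)=\xi(0),\qquad\text{where }\xi(t)=Dg(p+tq(p)).$$

So $\xi(t)=\sum_j\xi(0)(-M)^jt^j$. As $\xi(t)$ is a polynomial, $\xi(0)$ vanishes on the image of $M^\ell$, and hence so does $\xi(0)M$. By Step 2, $\xi(0)M$ also vanishes on $\ker M^\ell$. These two subspaces are complementary. Therefore $\xi'(0)=-\xi(0)M=0$, that is, $D^2g(p)\,q(p)=0$. This holds on a dense subset of $U$, and by continuity on all of $U$. Since the projected vector was arbitrary, the claim follows.

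**Step 4. Conclusion.** As $\Gamma$ reveals $f$, the differential $Df$ vanishes on $L$. Fix $p\in U$ and $q=(q_{S,T})\in L(p)$. By Step 3 and induction, the analytic function $\partial_qf$ vanishes at $p$ with all its derivatives. It is therefore identically zero, and (11) gives

$$\sum_{S\in\mathcal S}\frac{\pi_S}{h_S}\sum_{T\subsetneq S}q_{S,T}\,x_T\equiv0 .$$

The $\pi_S$ and the $x_T$ depend only on $u$, so the coefficient of each $1/h_S$ vanishes. Each $\pi_S$ is a nonzero polynomial. The $x_T$, including $x_\emptyset=1$, are linearly independent, by the triangular Jacobian in the proof of Theorem 2. Hence $q=0$ and $L(p)=0$. ∎
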